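# A Short Proof That TIE\* Discovers All Markov Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The TIE\* algorithm of Statnikov, Lytkin, Lemeire and Aliferis (2013) outputs all and only the Markov boundaries of a response variable, provided that its components are admissible. This note gives a short proof of that theorem, including the admissibility results in which its difficulty lies. The probabilistic part is one application of the tower property of conditional expectation. The combinatorial part is one extremal choice: a given Markov boundary is output at any largest removed set that avoids it. The proof holds for arbitrary distributions and any search order, and it asks less of the underlying induction algorithm than the original theorem does.

**Keywords:** multiple Markov boundaries, variable/feature selection, soundness and completeness, TIE\*

## 1. Introduction

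A Markov boundary is a minimal set of variables that retains all available information about a response variable $T$, and is thus a natural target for variable selection. It is unique under the intersection property (Pearl, 1988), but in general there can be exponentially many. Statnikov et al. (2013) proposed to enumerate them with TIE\*, which repeatedly removes some variables, learns one Markov boundary among the rest, and checks it against the full distribution.

Their main result, Theorem 10, says that TIE\* is sound and complete when its components obey three admissibility rules. Taken alone, it is nearly a restatement of the rules, since one rule requires that every Markov boundary be reached. The substance is that their search procedure IGS obeys this rule (their Theorem 13) and that concrete components obey the other two (their Theorems 11, 12, 14 and 15). We therefore treat the whole chain, and use none of their lemmas or theorems.

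The proof is simpler in three respects. First, a one-line lemma replaces all derivations from the conditional independence axioms. Second, one extremal choice shows both that the search reaches every boundary and that its pruning is harmless. Third, the analysis of the search needs no theory of optimal predictors.

Section 2 fixes definitions and states the lemma. Section 3 reviews earlier proofs. Section 4 describes TIE\* and states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Background and Theory

Here we express Markov boundaries as the minimal solutions of one equation.

### 2.1 Notation and Key Definitions

Let $\mathbf V$ be a finite set of random variables with an arbitrary joint distribution, let $T\in\mathbf V$, and put $\mathbf U=\mathbf V\setminus\{T\}$. All other bold letters denote subsets of $\mathbf U$. Write $p(\mathbf S)$ for the conditional distribution of $T$ given $\mathbf S$. Precisely, $p(\mathbf A)=p(\mathbf B)$ means that $P(T\in\Gamma\mid\mathbf A)=P(T\in\Gamma\mid\mathbf B)$ almost surely, for each measurable $\Gamma$. We use conditional independence in its standard form (Pearl, 1988; Kallenberg, 2002, Proposition 6.6):

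$$T\perp\mathbf A\mid\mathbf B\quad\Longleftrightarrow\quad p(\mathbf A\cup\mathbf B)=p(\mathbf B).$$

**Definition 1** ***Markov blanket and boundary:*** *A set $\mathbf M\subseteq\mathbf S$ is a Markov blanket in $\mathbf S$ if $T\perp(\mathbf S\setminus\mathbf M)\mid\mathbf M$, that is, if $p(\mathbf M)=p(\mathbf S)$. It is a Markov boundary in $\mathbf S$ if, in addition, none of its proper subsets has this property. When $\mathbf S$ is not mentioned, $\mathbf S=\mathbf U$.*

If $p(\mathbf S)=p(\mathbf U)$, the defining equations for $\mathbf S$ and for $\mathbf U$ coincide. Hence:

$$\text{if }\mathbf S\text{ is a Markov blanket, every Markov boundary in }\mathbf S\text{ is a Markov boundary.}\tag{1}$$

Definition 1 requires joint independence, as do the proofs of Statnikov et al. (2013). Their Definition 13 is worded one variable at a time, and Example 1 below shows that the joint reading is the one their results need.

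### 2.2 A Basic Property of Conditional Distributions

**Lemma 1** *If $\mathbf A\subseteq\mathbf B\subseteq\mathbf C$ and $p(\mathbf A)=p(\mathbf C)$, then $p(\mathbf B)=p(\mathbf C)$. In particular, a superset of a Markov blanket is a Markov blanket.*

### 2.3 Algorithms for Learning a Single Markov Boundary

Both algorithms below receive a set $\mathbf S$, start from $\mathbf M=\varnothing$, and return the final $\mathbf M$. Their association heuristics only fix the order in which variables are examined, which will not matter.

**IAMB** (Tsamardinos et al., 2003).

- *Forward:* while some $Y\in\mathbf S\setminus\mathbf M$ satisfies $T\not\perp Y\mid\mathbf M$, add one such $Y$ to $\mathbf M$.
- *Backward:* examine each $Y\in\mathbf M$ once, and discard it if $T\perp Y\mid\mathbf M\setminus\{Y\}$.

**Semi-Interleaved HITON-PC**, without symmetry correction (Aliferis et al., 2010).

- *Forward:* examine each $Y\in\mathbf S$ once. Discard it if $T\perp Y\mid\mathbf Z$ for some $\mathbf Z\subseteq\mathbf M$, and otherwise add it to $\mathbf M$.
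- *Backward:* examine each $Y\in\mathbf M$ once, and discard it if $T\perp Y\mid\mathbf Z$ for some $\mathbf Z\subseteq\mathbf M\setminus\{Y\}$.

Each algorithm comes with a distributional assumption. The main theorem needs neither assumption.

**Definition 2** ***Local composition:*** *$T\perp\mathbf A\mid\mathbf Z$ and $T\perp\mathbf B\mid\mathbf Z$ always imply $T\perp(\mathbf A\cup\mathbf B)\mid\mathbf Z$.*

**Definition 3** ***Dependence up to equivalence:*** *Whenever a member $Y$ of a Markov boundary satisfies $T\perp Y\mid\mathbf Z$ with $Y\notin\mathbf Z$, there are sets $\mathbf A\ni Y$ and $\mathbf B\subseteq\mathbf Z$ such that $T\perp\mathbf A\mid\mathbf B\cup\mathbf C$ for all $\mathbf C\subseteq\mathbf U\setminus(\mathbf A\cup\mathbf B)$.*

Definition 3 formalizes the verbal hypothesis of Theorem 12 of Statnikov et al. (2013), under which a boundary member can become independent of $T$ only through a context-independent information equivalence. We keep just one of the conditions that define such an equivalence between $\mathbf A$ and $\mathbf B$. Their argument treats the case $\mathbf A=\{Y\}$, $\mathbf B=\mathbf Z$.

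## 3. Prior Proofs and Related Methods

Earlier versions of TIE\* appear in the work by Statnikov (2008) and Statnikov and Aliferis (2010). Table 1 compares our argument with that of Statnikov et al. (2013), the latest of these treatments. We know of no later proof for TIE\*.

| Step | Statnikov et al. (2013) | This note |
|---|---|---|
| Probabilistic tools | Decomposition, weak union, contraction, self-conditioning | Lemma 1 |
| IGS reaches every boundary | Comparison with two exhaustive procedures | One extremal choice |
| Pruning loses no boundary | Separate argument through optimal predictors (Theorem 7) | The same choice |
| Verification criteria | Lemma 2 for one, Theorem 7 for the other | Both test the equation in Definition 1 |

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the 2013 paper.

The second exhaustive procedure removes subsets of *all* Markov boundaries, whereas IGS knows only those found so far. The 2013 proof leaves this passage implicit, and ours covers it.

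Outside statistics, the closest method is the hitting set tree of Reiter (1987), corrected by Greiner et al. (1989). Kalyanpur et al. (2007) used it to enumerate the minimal sets of axioms that entail a statement; see Peñaloza (2020) for a survey. IGS is essentially this search. Its completeness in that setting is often derived from Reiter's theorems on hitting sets (e.g., John and Koopmann, 2024, Theorem 3). The idea of approaching a solution by deleting only elements outside it is also known there, and we do not claim it. Our extremal choice is a compressed form of that idea, with no tree and no hitting sets.

Closure of Markov blankets under supersets is well known. Wang and Wang (2017) obtain it from weak union, describe blankets by an equality of mutual informations, and use a truncated TIE\* to test uniqueness. Borboudakis and Tsamardinos (2021) prove completeness of a different algorithm, TMFBS, assuming that the base method is correct on every embedded data set. Our treatment of the algorithms of Section 2.3 follows the usual forward/backward outline (Peña et al., 2007; Statnikov et al., 2013).

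## 4. TIE\* and Its Correctness

We now restate the algorithm and its components in the above notation, and give the results.

### 4.1 Pseudo-Code and Admissibility Rules

TIE\* (Figure 1) has three components: an induction algorithm $\mathbb X$ that returns a subset of the variables given to it, a procedure $\mathbb Y$ that proposes sets of variables to remove, and a verification criterion $\mathbb Z$.

> To *try* a set $\mathbf G$ is to run $\mathbb X$ on $\mathbf U\setminus\mathbf G$. Denote the result by $\mathbf M_{\mathbf G}$.
>
> 1. Try $\varnothing$, mark it *accepted*, and output $\mathbf M_\varnothing$.
> 2. While $\mathbb Y$ proposes a set $\mathbf G$, try it. If $\mathbf M_{\mathbf G}$ passes $\mathbb Z$, mark $\mathbf G$ *accepted* and output $\mathbf M_{\mathbf G}$. Otherwise mark $\mathbf G$ *rejected*.

Figure 1: The generative algorithm TIE\*. Different accepted sets may yield the same output.

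The components are *admissible* if the following rules hold.

- **I.** For every tried $\mathbf G$, the set $\mathbf M_{\mathbf G}$ is a Markov boundary in $\mathbf U\setminus\mathbf G$.
- **II.** Every Markov boundary equals $\mathbf M_{\mathbf G}$ for some tried $\mathbf G$.
- **III.** A set $\mathbf M_{\mathbf G}$ passes $\mathbb Z$ if and only if it is a Markov boundary.

We need only a weaker form of the first rule.

- **I′.** Rule I holds for those tried $\mathbf G$ for which $\mathbf U\setminus\mathbf G$ is a Markov blanket.

### 4.2 Specific Instantiations and Trace

**Input $\mathbb X$.** Either algorithm of Section 2.3 may be used.

**Input $\mathbb Y$.** Call $\mathbf H$ *eligible* if it is untried, contains no rejected set, and satisfies $\mathbf G\subsetneq\mathbf H\subseteq\mathbf G\cup\mathbf M_{\mathbf G}$ for some accepted $\mathbf G$. Procedure *IGS* proposes a smallest eligible set until none remains. We allow it to propose any eligible set.

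**Input $\mathbb Z$.** Criterion *Independence* passes $\mathbf N$ if $T\perp\mathbf M_\varnothing\mid\mathbf N$. Criterion *Predictivity* passes $\mathbf N$ if a model learned from $\mathbf N$ scores at least as well as one learned from $\mathbf M_\varnothing$.

In the running example of Statnikov et al. (2013), IGS starts as follows.

| $\mathbf G$ | $\varnothing$ | $\{F\}$ | $\{A\}$ | $\{B\}$ | $\{A,B\}$ |
|---|---|---|---|---|---|
| Output | $\{A,B,F\}$ | rejected | $\{B,C,F\}$ | $\{A,D,E,F\}$ | $\{C,D,E,F\}$ |

Consider the boundary $\{C,D,E,F\}$. Every tried set that avoids it is accepted, and it is output at the largest of them. The proof of Theorem 1 shows that this always happens.

### 4.3 Analysis of Correctness

**Theorem 1** *Let $\mathbb X$ satisfy rule I′ and let $\mathbb Z$ satisfy rule III.*

*(a) If $\mathbb Y$ satisfies rule II, the outputs of TIE\* are exactly the Markov boundaries of $T$.*

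*(b) If $\mathbb Y$ is IGS, then TIE\* halts and rule II is satisfied.*

Since rule I implies rule I′, parts (a) and (b) contain Theorems 10 and 13 of Statnikov et al. (2013). The next result contains their Theorems 14 and 15.

**Theorem 2** *Let $\mathbb X$ satisfy rule I′. Then Independence satisfies rule III. So does Predictivity, if the learner recovers $p(\mathbf N)$ from each set $\mathbf N$ and the score is maximal exactly when the learned distribution is $p(\mathbf U)$.*

The last result gives their Theorem 11 and a corrected form of their Theorem 12 (see Example 2).

**Theorem 3** *Under local composition, IAMB satisfies rule I. Under dependence up to equivalence, Semi-Interleaved HITON-PC satisfies rule I′.*

Thus, under the stated assumptions, TIE\* with IGS is sound and complete for either criterion and either induction algorithm.

### 4.4 Two Examples Concerning the Assumptions

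**Example 1** *Joint independence is needed for IGS.* Let $A,B$ be independent fair bits, let $T=C=A\oplus B$, and let $\mathbf U=\{A,B,C\}$. Suppose that a blanket only had to make $T$ independent of each remaining variable separately. The boundaries would still be $\{C\}$ and $\{A,B\}$, but the only boundary in $\{A,B\}$ would be $\varnothing$. A run starting from $\mathbf M_\varnothing=\{C\}$ would then reject $\{C\}$ and halt without finding $\{A,B\}$. (Theorem 1(a) and its proof hold under either reading.)

**Example 2** *Semi-Interleaved HITON-PC can violate rule I.* Let $C,A,N_1,N_2$ be independent bits, with $C$ fair and the others equal to 1 with probability $1/4$. Put $T=C\oplus N_1$, $B=C\oplus A\oplus N_2$, and $\mathbf U=\{A,B,C\}$. The conditional probability of $T=1$ is:

- $1/4$ or $3/4$ given $\{C\}$, and the same given $\mathbf U$;
- $3/8$ or $5/8$ given $\{A,B\}$;
- $7/16$ or $9/16$ given $\{B\}$;
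- $1/2$ given $\{A\}$ or $\varnothing$.

So $\{C\}$ is the only Markov boundary, and $C$ is dependent on $T$ given every subset of $\{A,B\}$. The hypothesis of Theorem 12 of Statnikov et al. (2013) therefore holds. Yet when IGS removes $C$, the algorithm returns $\{B\}$, which is not a blanket in $\{A,B\}$.

Their proof of that theorem considers only embedded distributions that contain a Markov boundary, so it really addresses rule I′. Theorem 1 shows that this rule is enough.

## 5. Discussion

We close with what has been shown and what has not.

### 5.1 Main Findings

The correctness of TIE\* follows from Lemma 1 and one extremal choice. The behavior of $\mathbb X$ is irrelevant once the removed set meets every Markov boundary, and so is the order of the search.

The proof uses only two properties of IGS. It never repeats a set. It also does not stop while some $\mathbf G\cup\{X\}$, with $\mathbf G$ accepted and $X\in\mathbf M_{\mathbf G}$, is untried and contains no rejected set. The proof therefore also covers the variants in Figures 17 and 18 of Statnikov et al. (2013), which remove subsets of the union of the boundaries found so far.

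### 5.2 Limitations

As in the original theorems, independence decisions and performance comparisons are taken to be exact, and the practical cutoffs *max-k* and *max-card* are not imposed. We make no claims about finite samples, running time, or the separate algorithm iTIE\*.

## Appendix A. Proofs of the Lemma and Theorems

**Proof Lemma 1:** For each measurable $\Gamma$, almost surely,

$$P(T\in\Gamma\mid\mathbf B)=E\big[P(T\in\Gamma\mid\mathbf C)\mid\mathbf B\big]=E\big[P(T\in\Gamma\mid\mathbf A)\mid\mathbf B\big]=P(T\in\Gamma\mid\mathbf A).$$

The three steps use $\mathbf B\subseteq\mathbf C$, the hypothesis, and $\mathbf A\subseteq\mathbf B$. (Q.E.D.) ■

**Proof Theorem 1:** (a) By rule I′, $\mathbf M_\varnothing$ is a Markov boundary. Together with rule III, this shows that a tried $\mathbf G$ is accepted exactly when $\mathbf M_{\mathbf G}$ is a Markov boundary. So only Markov boundaries are output, and by rule II all of them are.

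(b) No set is tried twice, so the run halts. Fix a Markov boundary $\mathbf W$.

*Every tried $\mathbf G$ disjoint from $\mathbf W$ is accepted.* Indeed, $\mathbf U\setminus\mathbf G\supseteq\mathbf W$ is a Markov blanket by Lemma 1, so $\mathbf M_{\mathbf G}$ is a Markov boundary by rule I′ and (1).

Take a largest tried $\mathbf G$ disjoint from $\mathbf W$; one exists because $\varnothing$ is tried. Suppose that some $X\in\mathbf M_{\mathbf G}$ lies outside $\mathbf W$. Then $\mathbf G\cup\{X\}$ is larger than $\mathbf G$ and disjoint from $\mathbf W$. It is untried by the choice of $\mathbf G$, and it contains no rejected set by the previous paragraph. So it is still eligible when the run halts, which is impossible. Hence $\mathbf M_{\mathbf G}\subseteq\mathbf W$, and minimality of $\mathbf W$ gives $\mathbf M_{\mathbf G}=\mathbf W$. (Q.E.D.) ■

**Proof Theorem 2:** Let $\mathbf N=\mathbf M_{\mathbf G}$. By rule I′, $\mathbf M_\varnothing$ is a Markov blanket. Independence tests whether $p(\mathbf N)=p(\mathbf N\cup\mathbf M_\varnothing)$, and the right side is $p(\mathbf U)$ by Lemma 1. Predictivity tests whether $\mathbf N$ attains the score of $\mathbf M_\varnothing$, which is the maximum. Thus each criterion passes $\mathbf N$ exactly when $p(\mathbf N)=p(\mathbf U)$.

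Every Markov boundary satisfies this equation. Conversely, if $\mathbf N$ satisfies it, then $\mathbf U\setminus\mathbf G\supseteq\mathbf N$ is a Markov blanket by Lemma 1, so $\mathbf N$ is a Markov boundary by rule I′ and (1). (Q.E.D.) ■

**Proof Theorem 3:** Both algorithms halt because $\mathbf S$ is finite. We first show that $p(\mathbf M)=p(\mathbf S)$ throughout the backward phase, and then that the output is minimal.

*IAMB, on any $\mathbf S$.* When the forward phase ends, $T\perp Y\mid\mathbf M$ for all $Y\in\mathbf S\setminus\mathbf M$. Local composition gives $p(\mathbf M)=p(\mathbf S)$. The backward phase discards a variable only if doing so leaves $p(\mathbf M)$ unchanged.

*Semi-Interleaved HITON-PC, on a Markov blanket $\mathbf S$.* Let $\mathbf R$ be the set of variables not yet discarded. It equals $\mathbf S$ at the start and $\mathbf M$ in the backward phase, so it suffices to show that $\mathbf R$ remains a Markov blanket. Suppose that $Y$ is discarded from the blanket $\mathbf R$ because $T\perp Y\mid\mathbf Z$, where $\mathbf Z\subseteq\mathbf R\setminus\{Y\}$. Choose a Markov boundary $\mathbf W\subseteq\mathbf R$. If $Y\notin\mathbf W$, then $\mathbf R\setminus\{Y\}$ is a blanket by Lemma 1. Otherwise take $\mathbf A,\mathbf B$ from Definition 3 and put $\mathbf C=\mathbf R\setminus(\mathbf A\cup\mathbf B)$. Then

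$$\mathbf B\cup\mathbf C\ \subseteq\ \mathbf R\setminus\{Y\}\ \subseteq\ \mathbf R\ \subseteq\ \mathbf A\cup\mathbf B\cup\mathbf C .$$

By Definition 3, $p$ agrees at the two ends, so $p(\mathbf R\setminus\{Y\})=p(\mathbf R)$ by Lemma 1.

*Minimality, for both algorithms.* A proper subset $\mathbf N$ of the output omits some retained variable $Y$. Let $\mathbf M'$ be the value of $\mathbf M$ when the backward phase examined $Y$, so that $\mathbf N\subseteq\mathbf M'\setminus\{Y\}\subseteq\mathbf S$. Since $Y$ was retained, $p(\mathbf M'\setminus\{Y\})\ne p(\mathbf M')=p(\mathbf S)$. By Lemma 1, $p(\mathbf N)\ne p(\mathbf S)$. (Q.E.D.) ■
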